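\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\operatorname{med}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Testing for dispersion parameter change in diffusion processes\\ with a non-vanishing fraction of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests for a change in the dispersion parameter of a diffusion process when each of $n$ discrete observations may, with probability $\eps_n$, be replaced by an arbitrary value. Song (2020) obtained a Brownian bridge limit for a trimmed-residual CUSUM test, assuming that there are no outliers and that the sampling interval satisfies $nh_n^2\to0$. We compute the residuals from nested local medians on a coarser grid and obtain the same limit for any contamination rate bounded away from $1/2$. Song's theorem is a special case. Under a mixing condition, it suffices that $h_n\to0$ and $\eps_n^2nh_n^2\to0$, and the drift need not be modelled. We also find the local power. For the Ornstein-Uhlenbeck process, we prove that the detection boundary is $n^{-1/2}+\eps_n^{1/2}n^{-1/4}$, with no logarithmic factor, and that the proposed tests attain it.
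\end{abstract}

\section{Introduction}

In financial applications, the dispersion parameter of a diffusion process represents volatility, and one often needs to know whether it stayed constant over the sampling period. CUSUM procedures for this question were developed by De Gregorio and Iacus (2008), Song and Lee (2009) and Lee (2011). Tonaki et al.\ (2022) treated multidimensional ergodic diffusions observed at $n$ times with spacing $h_n$, under the condition $nh_n^2\to0$. For nonparametric volatility on a fixed time interval, see Bibinger et al.\ (2017) and Brutsche and Riepl (2026).

Our concern is with data that contain outliers. Song (2020) proposed to trim the squared residuals before forming the CUSUM statistic. His main result, Theorem 2.2, states that this statistic converges under the null hypothesis to the supremum of the absolute value of a Brownian bridge. It assumes a correctly specified drift, $nh_n^2\to0$, and a sample \emph{without} outliers. Contaminated samples are studied there by simulation. With 5\% outliers and $n=3000$, his two tests have empirical sizes of about $0.20$ and $0.06$ at the nominal level $0.05$ (Table 5 of the arXiv version, larger trimming constant).

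Song and Kang (2021) later developed a divergence-based test. Song (2025) carried the trimming method over to conditionally heteroscedastic time series and gave conditions under which contamination is asymptotically negligible. For high-frequency data, Christensen et al.\ (2010) and Eguchi and Masuda (2025) proved limit theorems for volatility estimators in the presence of finitely many outliers. We know of no limit theorem for a dispersion change test that allows a fixed fraction of arbitrary outliers. For independent observations there is an obstacle: contamination at rate $\eps$ can hide any change of smaller order than $\eps$. See Chen et al.\ (2018) and, for change point problems, Li and Yu (2021).

We show that this obstacle is absent for diffusions when the outliers occur at random times. The reason is that neighbouring observations locate the path to within $O_P(\sqrt{h_n})$, and errors of this size do not accumulate over a long increment. Our results are as follows.
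\begin{enumerate}
\item[(i)] We embed Song's statistics in a family indexed by a block length. The Brownian bridge limit holds for any contamination rate $\eps_n$ bounded away from $1/2$, even if the outlying values are chosen with knowledge of the whole path.
\item[(ii)] For mixing diffusions, $nh_n^2\to0$ is replaced by $\eps_n^2nh_n^2\to0$. A fixed contamination rate is thus allowed under Song's sampling condition, and clean data require only $h_n\to0$. The drift may be misspecified, and no convergence rate is required of the estimators.
\item[(iii)] The tests detect local changes of larger order than $n^{-1/2}+\eps_n^{1/2}n^{-1/4}$. For the Ornstein-Uhlenbeck process, no test detects changes of smaller order.
\end{enumerate}

Several ingredients come from earlier work. Adversarial values at random times were considered for Kalman filtering by Chen et al.\ (2022). Robust moving-window summaries are standard for cleaning high-frequency data (Brownlees and Gallo (2006), Barndorff-Nielsen et al.\ (2009)), and Mykland and Zhang (2016) analysed pre-averaging by medians and M-estimators. Our comparison of nested windows is in the spirit of Lepski (1990). Sparse sampling and the rate $n^{-1/4}$ are familiar from additive microstructure noise; see Zhang et al.\ (2005) and Gloter and Jacod (2001). Finally, lower bounds based on overlapping contamination neighbourhoods go back to Huber (1965). Here the overlap has to be constructed for entire paths.

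Section 2 defines the test and states its null limit and local power. Section 3 gives the detection boundary for the Ornstein-Uhlenbeck process. Section 4 discusses limitations, and Section 5 contains the proofs.

\section{Main Result}

Let $X$ solve
\begin{equation}\label{model}
dX_t=a(X_t)\,dt+\sigma(t)\,dW_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a standard Wiener process and the drift $a$ is unknown. Put $t_j=jh_n$, where $h_n\to0$. For unknown $\sigma_0>0$ and $\tau\in(0,1)$, we consider
\[
H_0:\ \sigma(t)\equiv\sigma_0\qquad\text{vs.}\qquad
H_1:\ \sigma(t)=\sigma_0\big(1+\delta_n1\{t>t_*\}\big),\quad t_*=t_{\lfloor n\tau\rfloor}.
\]

We call $(Y_0,\dots,Y_n)$ an \emph{$\eps_n$-contaminated sample} from $X$ if there are i.i.d.\ Bernoulli$(\eps_n)$ variables $B_0,\dots,B_n$, independent of $X$, such that
\[
Y_j=X_{t_j}\quad\text{whenever}\quad B_j=0.
\]
Nothing is assumed about $Y_j$ when $B_j=1$. It may depend on the whole path, on all the $B_l$, on $n$ and on further randomness. It may also equal $X_{t_j}$, so the actual outliers can be confined to one part of the sampling period. The simulation design of Song (2020) is of this form. Throughout, we assume $\eps_n\le\bar\eps$ for a constant $\bar\eps<1/2$.

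\subsection{CUSUM test based on nested medians}

Choose an integer block length $L=L_n\ge1$ and a constant $c>0$, and set
\[
K=\lfloor\sqrt L\rfloor-1,\qquad N=\lfloor (n-2K)/L\rfloor,\qquad \Delta=Lh_n.
\]
Note that $2K\le L/2$. For $y=(y_0,\dots,y_{2K})$, let $\med_k$ be the median of $y_0,\dots,y_{2k}$. Starting from $m_K=\med_K$, define
\[
m_{k-1}=\med\big\{m_k-ck\sqrt{h_n},\ \med_{k-1},\ m_k+ck\sqrt{h_n}\big\},\qquad k=K,\dots,1,
\]
and put $\cM(y)=m_0$. Thus a shorter window is followed only as far as it agrees with the longer ones. The filtered observations are
\[
\tilde Y_i=\cM(Y_{iL},\dots,Y_{iL+2K}),\qquad i=0,\dots,N.
\]

Let $b(x,\theta)$, $\theta\in\Theta$, be a working model for the drift. It need not contain $a$, and $b\equiv0$ is allowed. Given any statistic $\hat\theta_n$ with values in $\Theta$ and a scale estimator $\hat\sigma_n$, define the residuals
\[
\hat Z_i=\frac{\tilde Y_i-\tilde Y_{i-1}-b(\tilde Y_{i-1},\hat\theta_n)\Delta}{\hat\sigma_n\sqrt\Delta},\qquad i=1,\dots,N.
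\]
A convenient scale estimator is
\begin{equation}\label{scale}
\hat\sigma_n=\frac{\med_{1\le i\le N}|\tilde Y_i-\tilde Y_{i-1}|}{z_{0.25}\sqrt\Delta},
\end{equation}
where $z_{0.25}$ is the upper quartile of the standard normal distribution.

Fix $M>0$ and let $f$ be one of Song's trimming functions,
\[
f_{1,M}(x)=\min\{x,M\},\qquad f_{2,M}(x)=\min\{x,(2M-x)_+\}.
\]
With $\psi(z)=f(z^2)$, the test statistic is
\[
T_n^L=\frac1{\sqrt N\,\hat v_n}\max_{1\le k\le N}\Big|\sum_{i=1}^k\psi(\hat Z_i)-\frac kN\sum_{i=1}^N\psi(\hat Z_i)\Big|,
\]
where $\hat v_n^2$ is the sample variance of the $\psi(\hat Z_i)$. We set $T_n^L=0$ if $\hat\sigma_n=0$ or $\hat v_n=0$. For $L=1$ we have $\tilde Y_i=Y_i$ and $N=n$, which gives Song's statistic.

\subsection{Null distribution and local power}

We use the following conditions. Conditions {\bf C1} and {\bf C5} refer to the solution of (\ref{model}) with $\sigma(t)\equiv\sigma_0$, whose transition semigroup is denoted by $P_t$.
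\begin{enumerate}
\item[\bf C1.] The drift $a$ is Lipschitz continuous, and $\sup_tE|X_t|^k<\infty$ for every $k\geq 1$.
\item[\bf C2.] The set $\Theta\subset\mathbb R^p$ is compact, and for some $C>0$ and all $x,y,\theta,\theta'$,
\[
|b(x,\theta)-b(y,\theta')|\le C(1+|x|+|y|)^C(|x-y|+|\theta-\theta'|).
\]
\item[\bf C3.] The estimator $\hat\sigma_n$ converges in probability to a constant $s_0>0$.
\item[\bf C4.] Either $L_n\equiv1$ or $L_n\to\infty$. Moreover, $L_n/n\to0$, $L_nh_n\to0$ and $\eps_n\sqrt n/L_n\to0$.
\item[\bf C5.] At least one of the following holds.
\begin{enumerate}
\item[(a)] $nL_nh_n^2\to0$.
\item[(b)] There is a probability measure $\mu$ with all moments finite such that, for every $r>0$ and some $C=C(r)$,
\[
|P_tg(x)-\mu(g)|\le C(1+|x|)^C(1+t)^{-2}
\]
for all $x$, all $t\ge0$ and all Borel $g$ with $|g(y)|\le(1+|y|)^r$.
\end{enumerate}
\end{enumerate}
If $a$ is Lipschitz and $xa(x)\le C_1-C_2x^2$ with $C_2>0$, then {\bf C1} and {\bf C5}(b) hold. This follows from the exponential ergodicity criterion of Meyn and Tweedie (1993, Theorem 6.1), applied to the Lyapunov functions $1+x^{2k}$.

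Our main result is the following.

\begin{thm}\label{T1}
Assume {\bf C1}--{\bf C5}. Under $H_0$, for every sequence of $\eps_n$-contaminated samples,
\[
T_n^L\stackrel d\longrightarrow\sup_{0\le t\le1}|W^o_t|,
\]
where $W^o$ is a standard Brownian bridge. For the estimator (\ref{scale}), condition {\bf C3} holds automatically, with $s_0=\sigma_0$.
\end{thm}

To describe the power, let $Z$ be standard normal and put
\[
\rho=\sigma_0/s_0,\qquad v^2=\operatorname{Var}\psi(\rho Z)>0,\qquad \kappa=E[(Z^2-1)\psi(\rho Z)].
\]
For $f=f_{1,M}$ we have $\kappa>0$, since $\kappa$ is the covariance of $Z^2$ with a nonconstant nondecreasing function of $Z^2$.

\begin{thm}\label{T2}
Assume {\bf C1}--{\bf C5} and $\delta_n\to0$. Suppose that $\delta_n^2nh_n\to0$, or that $a(x)=-\vartheta x$ with $\vartheta>0$. Under $H_1$, the following hold for every sequence of $\eps_n$-contaminated samples.
\begin{enumerate}
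\item[(i)] If $\sqrt N\delta_n\to d\in\mathbb R$, then
\[
T_n^L\stackrel d\longrightarrow\sup_{0\le t\le1}\Big|W_t^o-\frac{d\kappa}{v}\big(\min\{t,\tau\}-t\tau\big)\Big|.
\]
\item[(ii)] If $\sqrt N|\delta_n|\to\infty$ and $\kappa\ne0$, then $T_n^L\to\infty$ in probability.
\end{enumerate}
Again, the estimator (\ref{scale}) satisfies {\bf C3} with $s_0=\sigma_0$.
\end{thm}

\noindent{\bf Remark 1.} Theorem 2.2 of Song (2020) is the case $\eps_n=0$, $L_n=1$ of Theorem \ref{T1}, under {\bf C5}(a). His conditions A1 and A3 give {\bf C1}, and A4--A6 give {\bf C2}. The consistency of the minimum density power divergence estimator (Lee and Song (2013)) gives {\bf C3}. Under {\bf C5}(b), Theorem \ref{T1} shows that his statistic keeps its limit for every $h_n\to0$ and $\eps_n=o(n^{-1/2})$, even with a wrong drift model, provided that the scale estimator converges.

\medskip
\noindent{\bf Remark 2.} A block length satisfying {\bf C4} exists if and only if $\eps_n^2nh_n^2\to0$. The rate $\eps_n$ need not be known. If $nh_n^2\to0$ and {\bf C5}(b) holds, any choice with $\sqrt n\ll L_n\ll\min\{n,h_n^{-1}\}$ is valid for all contamination rates bounded away from $1/2$. In Song's simulation design, where $h_n=n^{-3/4}$, this means $n^{1/2}\ll L_n\ll n^{3/4}$.

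\medskip
\noindent{\bf Remark 3.} The bound $1/2$ cannot be improved. Let $X$ and $X'$ be independent processes following $H_0$ and $H_1$. For each $j$, choose $Y_j$ from $\{X_{t_j},X'_{t_j}\}$ by a fair coin toss. The result is a $1/2$-contaminated sample from both processes.

\section{Detection boundary for the Ornstein-Uhlenbeck process}

Theorem \ref{T2} gives power against changes of order $\sqrt{L_n/n}$, while {\bf C4} requires $L_n\gg\eps_n\sqrt n$. This leads to the rate
\[
r_n=n^{-1/2}+\eps_n^{1/2}n^{-1/4}.
\]
The next theorem shows that no procedure achieves a better rate, although ours uses only a small part of the sample when $L_n$ is large.

\begin{thm}\label{T3}
Let $a(x)=-\vartheta x$ with $\vartheta>0$. Assume that $\eps_n^2nh_n^2\to0$ and $\delta_n\to0$.
\begin{enumerate}
\item[(i)] Suppose that $|\delta_n|/r_n\to\infty$. Take $f=f_{1,M}$, $b\equiv0$ and the estimator (\ref{scale}). There is a choice of $L_n$ such that, for all sequences of $\eps_n$-contaminated samples, $T_n^L\stackrel d\to\sup_t|W_t^o|$ under $H_0$ and $T_n^L\stackrel P\to\infty$ under $H_1$.
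\item[(ii)] Suppose that $\delta_n/r_n\to0$. There are $\eps_n$-contaminated samples under $H_0$ and under $H_1$ whose laws have total variation distance tending to zero. For these samples, the two error probabilities of any test sum to $1+o(1)$, even if $\vartheta,\sigma_0,\tau,\delta_n$ and $\eps_n$ are known.
\end{enumerate}
\end{thm}

\noindent{\bf Remark 4.} The clean-data rate $n^{-1/2}$ is retained exactly when $\eps_n=O(n^{-1/2})$. For larger $\eps_n$, the boundary has the order of the geometric mean of $n^{-1/2}$ and $\eps_n$, whereas for independent observations it is at least of order $\eps_n$. At any fixed contamination rate in $(0,1/2)$, the boundary is $n^{-1/4}$.

\section{Concluding remarks}

The Brownian bridge limit of the trimmed CUSUM test survives a fixed fraction of arbitrary outliers once the residuals are computed from nested medians on a coarser grid. The coarser grid costs power, and Theorem \ref{T3} shows that the order of this cost is unavoidable.

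The optimality is a worst-case statement about rates. If the outliers are known to be large compared with $\sqrt{h_n}$, shorter blocks may be preferable. The results are asymptotic, and we have not studied the choice of $L$ and $c$ in finite samples. The randomness of the outlier times is used in an essential way, so long runs of outliers are not covered. Diffusion coefficients that cannot be made constant by a known transformation also remain to be treated.

\section{Proofs}

We write $h,\eps,\delta$ for $h_n,\eps_n,\delta_n$ and take $n$ large. The constants implied by $\lesssim$ do not depend on $n$, on time indices, or on the arguments $x$ and $\lambda$ below. The symbol $w(x)$ stands for $(1+|x|)^C$, where $C$ may change from line to line. The $L^q$ norm is $\|\cdot\|_q$, and $(\cF_t)$ is the filtration of $W$. Put
\[
Z_i=\frac{W_{i\Delta}-W_{(i-1)\Delta}}{\sqrt\Delta},\qquad
\cC(y_i)=\frac1{\sqrt N}\max_{k\le N}\Big|\sum_{i=1}^ky_i-\frac kN\sum_{i=1}^Ny_i\Big|.
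\]
The seminorm $\cC$ vanishes on constant sequences and is at most $2N^{-1/2}\max_k|\sum_{i\le k}y_i|$. Until the proof of Theorem \ref{T2}, $X$ follows $H_0$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] Under {\bf C1}, $\|\sup_{0\le u\le t}|X_{s+u}-X_s|\|_q\lesssim\sqrt t$ for $s\ge0$, $t\le2$ and each $q\ge1$. Conditionally on $X_s=x$, the bound holds with an extra factor $1+|x|$. This follows from Gronwall's inequality.
\item[(F2)] Let $\alpha$ be Lipschitz, $\beta$ progressively measurable, and $\sigma(\cdot)$ a positive step function. Suppose that $d\bar X_t=\{\alpha(\bar X_t)+\beta_t\}dt+\sigma(t)dW_t$ and $dX'_t=\alpha(X'_t)dt+\sigma(t)dW_t$, with the same starting point. Then their laws on $[0,T]$ satisfy
\[
d_{TV}(\bar X,X')^2\le\frac14E\int_0^T\frac{\beta_t^2}{\sigma(t)^2}\,dt.
\]
This combines Pinsker's inequality with the entropy bound for a Wiener process with drift (Lehec (2013), Proposition 1).
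\item[(F3)] Let $\xi$ be a continuous process indexed by a subset of a fixed ball in $\mathbb R^{p+1}$, and let $q>4(p+1)$. If $\|\xi(\lambda)\|_q\le A$ and $\|\xi(\lambda)-\xi(\lambda')\|_q\le A|\lambda-\lambda'|^{1/4}$ for all $\lambda,\lambda'$, then $\|\sup_\lambda|\xi(\lambda)|\|_q\lesssim A$ (van der Vaart and Wellner (1996), Theorem 2.2.4).
\end{enumerate}

By induction along its definition, $\cM$ is odd, is nondecreasing in each coordinate, and commutes with the addition of a constant to all coordinates. Hence
\begin{equation}\label{lip}
|\cM(y)-\cM(y')|\le\max_l|y_l-y_l'|.
\end{equation}
Let $\tilde X_i=\cM(X_{t_{iL}},\dots,X_{t_{iL+2K}})$ be the filter applied to the clean data. By (\ref{lip}) and (F1), $\|\tilde X_i-X_{i\Delta}\|_q\lesssim\sqrt{Kh}$. Under {\bf C1} and {\bf C4}, it follows that
\begin{equation}\label{incr}
\Big\|\frac{\tilde X_i-\tilde X_{i-1}}{\sqrt\Delta}-\sigma_0Z_i\Big\|_q\lesssim\sqrt\Delta+\sqrt{K/L}\longrightarrow0.
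\end{equation}

\begin{lm}\label{L1}
Assume {\bf C1} and {\bf C4}, and put $e_i=\min\{1,|\tilde Y_i-\tilde X_i|/\sqrt\Delta\}$. Then
\[
\big\|E[e_i\mid X]\big\|_2\lesssim\eps/\sqrt L.
\]
Moreover, the estimator (\ref{scale}) converges in probability to $\sigma_0$.
\end{lm}

\begin{proof}
Fix $i$. Call a level $k\in\{0,\dots,K\}$ \emph{rough} if
\[
\max_{0\le l\le2k}|X_{t_{iL+l}}-X_{i\Delta}|>ck\sqrt h/2,
\]
and \emph{spoiled} if $\sum_{l=0}^{2k}B_{iL+l}>k$. Call it \emph{good} if it is neither. By (F1) and Markov's inequality, $P(k\text{ rough})\lesssim(k+1)^{-r}$ for each $r>0$. With $\varrho=4\bar\eps(1-\bar\eps)<1$, we also have
\[
P(k\text{ spoiled}\mid X)\le2^{2k}\eps^{k+1}(1-\eps)^k\le\eps\varrho^k.
\]

The following observations apply to both the clean and the contaminated data. If $k$ is good, at least $k+1$ of the first $2k+1$ entries of the window lie within $ck\sqrt h/2$ of $X_{i\Delta}$, and so does $\med_k$. If $k-1$ and $k$ are both good, then $|\med_k-\med_{k-1}|\le ck\sqrt h$. By downward induction, $m_k=\med_k$ whenever all of $k,\dots,K$ are good. In particular, $\tilde Y_i=\tilde X_i=X_{i\Delta}$ if every level is good.

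Otherwise, let $k$ be the largest level that is not good. If $k<K$, then $m_{k+1}=\med_{k+1}$ for both data sets, and
\[
|m_0-X_{i\Delta}|\le c\sqrt h\Big(\frac{k+1}2+\sum_{l=1}^{k+1}l\Big)\le2c(k+1)^2\sqrt h.
\]
Thus $e_i\lesssim(k+1)^2/\sqrt L$. Also, $e_i=0$ unless $B_{iL+l}=1$ for some $l\le\min\{2k+2,2K\}$. Both conclusions hold for $k=K$ as well, since $e_i\le1$ and $K+1\ge\sqrt L/2$. As the $B_j$ are independent of $X$,
\[
E[e_i\mid X]\lesssim\frac\eps{\sqrt L}\sum_{k=0}^K(k+1)^2\big(\varrho^k+(2k+3)1\{k\text{ rough}\}\big).
\]
The sum is bounded in $L^2$, which proves the first claim.

By {\bf C4}, $\eps/\sqrt L\to0$. Together with (\ref{incr}), this gives
\[
\max_iE\min\big\{1,|(\tilde Y_i-\tilde Y_{i-1})/\sqrt\Delta-\sigma_0Z_i|\big\}\to0.
\]
Hence the empirical distribution of $|\tilde Y_i-\tilde Y_{i-1}|/\sqrt\Delta$ converges weakly, in probability, to the law of $\sigma_0|Z|$. That law has the unique median $\sigma_0z_{0.25}$, and the second claim follows.
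\end{proof}

Using {\bf C3}, choose $\eta_n\to0$ such that $\eta_n\ge\sqrt\Delta+\sqrt{K/L}$ and $P(|\hat\sigma_n-s_0|\le\eta_n)\to1$. For $\lambda=(\theta,s)$ in $\Lambda_n=\Theta\times[s_0-\eta_n,s_0+\eta_n]$, put
\[
R_i(\lambda)=\frac{\tilde X_i-\tilde X_{i-1}-b(\tilde X_{i-1},\theta)\Delta}{s\sqrt\Delta},\qquad
V_i(\lambda)=\psi(R_i(\lambda))-\psi(\rho Z_i).
\]
All suprema over $\lambda$ are taken over $\Lambda_n$. The function $\psi$ is even, bounded and Lipschitz. By (\ref{incr}) and {\bf C2},
\begin{equation}\label{V}
\Big\|\sup_\lambda|V_i(\lambda)|\Big\|_q\lesssim\Big\|\sup_\lambda|R_i(\lambda)-\rho Z_i|\Big\|_q\lesssim\eta_n,\qquad
\|V_i(\lambda)-V_i(\lambda')\|_q\lesssim|\lambda-\lambda'|.
\end{equation}
The variable $V_i(\lambda)$ is a functional of the path on $[(i-1)\Delta,(i+1)\Delta]$, and the functional does not depend on $i$. By the Markov property,
\[
E[V_i(\lambda)\mid\cF_{(i-1)\Delta}]=g_\lambda(X_{(i-1)\Delta}),\qquad\text{where } g_\lambda(x)=E[V_1(\lambda)\mid X_0=x].
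\]
The next lemma uses the cancellation of the drift by an even function, which is familiar from the theory of power variations (Jacod and Protter (2012)).

\begin{lm}\label{L2}
Assume {\bf C1}--{\bf C4}. There are constants $c_\lambda$, depending on $n$, such that $\bar g_\lambda=g_\lambda-c_\lambda$ satisfies
\[
|\bar g_\lambda(x)|\lesssim\Delta\,w(x),\qquad
|\bar g_\lambda(x)-\bar g_{\lambda'}(x)|\lesssim\Delta^{3/4}|\lambda-\lambda'|^{1/4}w(x).
\]
\end{lm}

\begin{proof}
For a path $\omega$ on $[0,2\Delta]$, let
\[
S(\omega)=\cM(\omega_\Delta,\omega_{\Delta+h},\dots,\omega_{\Delta+2Kh})-\cM(\omega_0,\omega_h,\dots,\omega_{2Kh}),\qquad
F(\omega)=\psi\Big(\frac{S(\omega)}{s\sqrt\Delta}\Big).
\]
Then $F$ is bounded and $F(-\omega)=F(\omega)$. Let $\chi$ equal $0$ on $[0,2Kh]$, equal $1$ on $[\Delta,2\Delta]$, and be linear in between. Then $|\chi'|\le2/\Delta$, and $S(\omega-y\chi)=S(\omega)-y$ for all real $y$.

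Start $X$ at $x$. Replacing $b(\tilde X_0,\theta)$ by $b(x,\theta)$ changes $E\psi(R_1(\lambda))$ by $O(\Delta w(x))$, by {\bf C2} and (F1). After this replacement, the expectation is $EF(X-x-b(x,\theta)\Delta\chi)$. By (F2) with the constant drift $\alpha\equiv a(x)$, and by (F1), the laws of $X_t-x$ and $\sigma_0W_t+a(x)t$ on $[0,2\Delta]$ are within $O(\Delta(1+|x|))$ in total variation. Therefore
\[
E\psi(R_1(\lambda))=EF(\sigma_0W+\phi)+O(\Delta w(x)),\qquad \phi(t)=a(x)t-b(x,\theta)\Delta\chi(t).
\]
Put $I=\sigma_0^{-1}\int_0^{2\Delta}\phi'\,dW$ and $u^2=EI^2\lesssim\Delta w(x)$. The Cameron-Martin formula and the symmetry $W\mapsto-W$ give
\[
EF(\sigma_0W+\phi)=E\big[F(\sigma_0W)e^{-u^2/2}\cosh I\big].
\]
The weight $e^{-u^2/2}\cosh I$ has mean one and is at least $1-u^2/2$. Its $L^1$ distance from $1$ is therefore at most $u^2$. This proves the first bound, with $c_\lambda=EF(\sigma_0W)-E\psi(\rho Z)$.

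By {\bf C2} and the conditional form of (F1), we have $|g_\lambda(x)-g_{\lambda'}(x)|\lesssim|\lambda-\lambda'|w(x)$. Since $E|S(\sigma_0W)|\lesssim\sqrt\Delta$, we also have $|c_\lambda-c_{\lambda'}|\lesssim|\lambda-\lambda'|$. Thus $|\bar g_\lambda-\bar g_{\lambda'}|\lesssim\min\{\Delta,|\lambda-\lambda'|\}\,w$, which implies the second bound.
\end{proof}

\begin{lm}\label{L3}
Assume {\bf C1} and {\bf C5}(b), and let $\Delta\le1\le N\Delta$. For fixed $q\ge2$ and $r>0$, uniformly over Borel $g$ with $|g(x)|\le(1+|x|)^r$,
\[
\big\|\cC\big(g(X_{(i-1)\Delta})\big)\big\|_q\lesssim\Delta^{-1/2}.
\]
\end{lm}

\begin{proof}
We use the usual martingale approximation, at integer times. Since $\cC$ vanishes on constants, we may assume $\mu(g)=0$. Put
\[
A_t=\sum_{0\le i<N,\ i\Delta\le t}g(X_{i\Delta}),\qquad \bar A_l=E[A_{N\Delta}\mid\cF_l],\quad l=0,\dots,\lceil N\Delta\rceil.
\]
By {\bf C5}(b),
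\[
|\bar A_l-A_l|\lesssim w(X_l)\sum_{i:\,i\Delta>l}(1+i\Delta-l)^{-2}\lesssim w(X_l)/\Delta.
\]
Let $\zeta_l=\sup_{l\le t\le l+1}w(X_t)$, so that $\|\zeta_l\|_q\lesssim1$ by {\bf C1} and (F1). A unit interval contains at most $2/\Delta$ points $i\Delta$. Hence
\[
|\bar A_0|\lesssim\zeta_0/\Delta,\qquad
|\bar A_{l+1}-\bar A_l|+\sup_{l\le t\le l+1}|A_t-\bar A_l|\lesssim\zeta_l/\Delta.
\]
Burkholder's inequality gives $\|\max_l|\bar A_l|\|_q\lesssim\sqrt{N\Delta}/\Delta$. Also, $\|\max_l\zeta_l\|_q\lesssim(N\Delta)^{1/q}\le\sqrt{N\Delta}$. Thus $\|\sup_t|A_t|\|_q\lesssim\sqrt{N/\Delta}$, as required.
\end{proof}

\begin{lm}\label{L4}
Under {\bf C1}--{\bf C5}, $\sup_\lambda\cC(V_i(\lambda))=o_P(1)$.
\end{lm}

\begin{proof}
Fix $q>4(p+1)$ and put $V_i^\circ(\lambda)=V_i(\lambda)-g_\lambda(X_{(i-1)\Delta})$. Then
\[
\cC(V_i(\lambda))\le\cC(V_i^\circ(\lambda))+\cC\big(\bar g_\lambda(X_{(i-1)\Delta})\big).
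\]
The variable $V_i^\circ(\lambda)$ is $\cF_{(i+1)\Delta}$-measurable and has conditional mean zero given $\cF_{(i-1)\Delta}$. So the terms with odd $i$ form a martingale difference sequence, and so do those with even $i$. Burkholder's inequality and (\ref{V}) yield
\[
\|\cC(V_i^\circ(\lambda))\|_q\lesssim\eta_n,\qquad
\|\cC(V_i^\circ(\lambda)-V_i^\circ(\lambda'))\|_q\lesssim\min\{\eta_n,|\lambda-\lambda'|\}\le\eta_n^{3/4}|\lambda-\lambda'|^{1/4}.
\]
Since $\cC$ is a seminorm, (F3) gives $\sup_\lambda\cC(V_i^\circ(\lambda))=O_P(\eta_n^{3/4})$.

By the first bound of Lemma \ref{L2}, $E\sup_\lambda\cC(\bar g_\lambda(X_{(i-1)\Delta}))\lesssim\sqrt N\Delta$. This tends to zero under {\bf C5}(a), and also along any subsequence on which $N\Delta<1$. In the remaining case, Lemmas \ref{L2} and \ref{L3} give
\[
\big\|\cC\big(\bar g_\lambda(X_{(i-1)\Delta})\big)\big\|_q\lesssim\Delta^{1/2},\qquad
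\big\|\cC\big((\bar g_\lambda-\bar g_{\lambda'})(X_{(i-1)\Delta})\big)\big\|_q\lesssim\Delta^{1/4}|\lambda-\lambda'|^{1/4}.
\]
By (F3), the supremum is then $O_P(\Delta^{1/4})$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}.}
Let $R_i^Y(\lambda)$ be defined as $R_i(\lambda)$, with $\tilde Y$ in place of $\tilde X$. We have
\[
\sup_\lambda|\psi(R_i^Y(\lambda))-\psi(R_i(\lambda))|\lesssim(e_{i-1}+e_i)\,w(\tilde X_{i-1}).
\]
If $e_{i-1}$ or $e_i$ equals one, this holds because $\psi$ is bounded. Otherwise it follows from {\bf C2} and the Lipschitz property of $\psi$. Condition on $X$, and apply the Cauchy-Schwarz inequality and Lemma \ref{L1}. This gives
\begin{equation}\label{out}
\frac1{\sqrt N}\sum_{i=1}^NE\sup_\lambda|\psi(R_i^Y(\lambda))-\psi(R_i(\lambda))|
\lesssim\frac{\eps\sqrt N}{\sqrt L}\le\frac{\eps\sqrt n}L\longrightarrow0.
\end{equation}
With probability tending to one, $(\hat\theta_n,\hat\sigma_n)\in\Lambda_n$, and then $\hat Z_i=R_i^Y(\hat\theta_n,\hat\sigma_n)$. By (\ref{out}) and Lemma \ref{L4},
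\[
\cC\big(\psi(\hat Z_i)-\psi(\rho Z_i)\big)=o_P(1).
\]
By (\ref{V}) and (\ref{out}), $N^{-1}\sum_i|\psi(\hat Z_i)-\psi(\rho Z_i)|=o_P(1)$. As $\psi$ is bounded, $\hat v_n\to v$ in probability. The $\psi(\rho Z_i)$ are i.i.d.\ with variance $v^2$ and $N\to\infty$, so Donsker's theorem gives the stated limit. The assertion on (\ref{scale}) is part of Lemma \ref{L1}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T2}.}
Let $X$ still denote the process without change. We first reduce to data generated by $X^*=X+\delta Q$, where
\begin{equation}\label{Q}
Q_t=0\ \ (t\le t_*),\qquad dQ_t=\beta_t\,dt+\sigma_0\,dW_t\ \ (t>t_*),\qquad \sup_t(\|Q_t\|_q+\|\beta_t\|_q)\lesssim1
\end{equation}
for each $q$. If $a(x)=-\vartheta x$, take $\beta=-\vartheta Q$. Then $X^*$ has exactly the law prescribed by $H_1$.

If $\delta^2nh\to0$, take $Q_t=X_t-X_{t_*}$ for $t>t_*$. Then $X^*$ has the dispersion prescribed by $H_1$. After $t_*$, its drift differs from $a(X_t^*)$ by
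\[
|(1+\delta)a(X_t)-a(X_t^*)|\lesssim|\delta|(1+|X_t|+|X_{t_*}|).
\]
By (F2), its law on $[0,nh]$ is within $O(|\delta|\sqrt{nh})=o(1)$ of the law under $H_1$. The contaminated sample is obtained from the path on $[0,nh]$ and the $B_j$ through a Markov kernel, which can be chosen to preserve the entries with $B_j=0$ for every path. Applying this kernel to $X^*$ changes the law of the sample by $o(1)$ in total variation. This completes the reduction.

Define $\tilde X_i^*$ and $R_i^*(\lambda)$ from $X^*$. The process $X^*$ has bounded moments and satisfies the unconditional bound in (F1). It also satisfies (\ref{incr}) with an additional term $O(|\delta|)$. These are the only properties of the path used in Lemma \ref{L1} and (\ref{out}). So (\ref{scale}) is consistent, and (\ref{out}) holds with $R_i^*$ in place of $R_i$.

If $(i+1)\Delta\le t_*$, then $R_i^*=R_i$. At most two indices satisfy $(i-1)\Delta<t_*<(i+1)\Delta$, and they contribute $O(1)$ to the partial sums. Consider $i$ with $(i-1)\Delta\ge t_*$. By (\ref{lip}) and translation equivariance, for every $l$,
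\[
|\tilde X_l^*-\tilde X_l-\delta Q_{l\Delta}|\le|\delta|\max_{0\le j\le2K}|Q_{l\Delta+jh}-Q_{l\Delta}|.
\]
Together with (\ref{Q}) and {\bf C2}, this yields
\[
\Big\|\sup_\lambda|R_i^*(\lambda)-R_i(\lambda)-\delta\rho Z_i|\Big\|_2\lesssim|\delta|\eta_n.
\]
Now write
\[
\psi(R_i^*)-\psi(R_i)=(R_i^*-R_i)\int_0^1\psi'\big(R_i+u(R_i^*-R_i)\big)du.
\]
The derivative $\psi'$ is bounded, and continuous off a finite set. By (\ref{V}), the supremum over $u$ and $\lambda$ of the distance between its argument and $\rho Z_i$ tends to zero in $L^2$, uniformly in $i$. Consequently,
\[
\max_{i:\,(i-1)\Delta\ge t_*}E\sup_\lambda\big|\psi(R_i^*(\lambda))-\psi(R_i(\lambda))-\delta\rho Z_i\psi'(\rho Z_i)\big|=o(|\delta|).
\]
Gaussian integration by parts gives $E[\rho Z\psi'(\rho Z)]=\kappa$, and $t_*/(N\Delta)\to\tau$. By the law of large numbers, uniformly in $k$ and $\lambda$,
\[
\sum_{i\le k}\big\{\psi(R_i^*(\lambda))-\psi(R_i(\lambda))\big\}=\delta\kappa(k-N\tau)_++o_P(N|\delta|)+O(1).
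\]
Combine this with (\ref{out}) and Lemma \ref{L4}. Uniformly in $t=k/N$,
\begin{align*}
\frac1{\sqrt N}\Big\{\sum_{i\le k}\psi(\hat Z_i)-t\sum_{i\le N}\psi(\hat Z_i)\Big\}
={}&\frac1{\sqrt N}\Big\{\sum_{i\le k}\psi(\rho Z_i)-t\sum_{i\le N}\psi(\rho Z_i)\Big\}\\
&-\sqrt N\delta\kappa\big(\min\{t,\tau\}-t\tau\big)+o_P(1+\sqrt N|\delta|).
\end{align*}
Since $\delta\to0$, we have $\hat v_n\to v$ in probability as before. Both assertions follow. \hfill$\Box$

\medskip
The lower bound needs two more lemmas. The first produces a process that has the martingale part of $X$ but stays in a short interval. Adding a multiple of it changes the dispersion while barely moving the path. The second shows that outliers can imitate such a small movement at every other sampling time.

\begin{lm}\label{L5}
Let $R>0$, $A\ge2$ and $\Gamma(u)=-\log(1-u^2/R^2)$ for $|u|<R$. For a continuous path $x$, let $U=U^A(x)$ vanish up to time $t_*$ and solve
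\[
U_t=x_t-x_{t_*}-A\int_{t_*}^t\Gamma'(U_s)\,ds,\qquad t\ge t_*,
\]
for as long as it remains in $(-R,R)$.
\begin{enumerate}
\item[(i)] If $\phi$ is absolutely continuous, then $|U_t^A(x+\phi)-U_t^A(x)|\le\int_0^t|\phi'(s)|ds$ while both solutions exist.
\item[(ii)] Suppose that $dx_t=\beta_t\,dt+dW_t$ for $t>t_*$, with $\beta$ progressively measurable and $E\beta_t^2\le C$. Then almost surely $U$ exists for all times, and $E\int_{t_*}^T\Gamma'(U_t)^2dt\le T(C+R^{-2})$ for $T\ge t_*$.
\end{enumerate}
\end{lm}

\begin{proof}
Since $\Gamma'$ is locally Lipschitz, the solution is unique and exists until $|U|$ approaches $R$. The difference $D$ of the two solutions in (i) is absolutely continuous and vanishes at $t_*$. As $\Gamma'$ is increasing, $|D|'\le|\phi'|$ almost everywhere. This proves (i).

For (ii), note that $\Gamma'(u)=2u/(R^2-u^2)$ and
\[
\Gamma''(u)=\frac2{R^2-u^2}+\Gamma'(u)^2\le\frac2{R^2}+\frac32\Gamma'(u)^2.
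\]
Since $\beta\Gamma'\le\beta^2+\Gamma'^2/4$, It\^o's formula shows that the drift of $\Gamma(U_t)$ is
\[
\beta_t\Gamma'-A\Gamma'^2+\tfrac12\Gamma''\le\beta_t^2+R^{-2}-\Gamma'^2.
\]
Let $S_k$ be the first time at which $\Gamma(U)=k$. Stopping at $S_k\wedge T$ gives
\[
kP(S_k\le T)+E\int_{t_*}^{S_k\wedge T}\Gamma'(U_t)^2dt\le T(C+R^{-2}).
\]
Letting $k\to\infty$ proves (ii).
\end{proof}

Let $\xi_0,\dots,\xi_n$ be i.i.d.\ and independent of the paths. Each is zero with probability $1-\eps$, and is otherwise $\sqrt h$ times a standard Cauchy variable.

\begin{lm}\label{L6}
Let $X$ solve (\ref{model}) with $a(x)=-\vartheta x$, where $\sigma(t)\in[1/2,3/2]$ is constant on each $(t_{j-1},t_j]$. Let $J$ be the set of even, or the set of odd, numbers in $\{1,\dots,n\}$. For $j\notin J$, put $D_j=0$. For $j\in J$, let $D_j$ be a Borel functional of the path on $[0,t_j]$, defined for almost every path of $X$. Suppose that, wherever defined,
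\[
|D_j(x)|\le\gamma\sqrt h,\qquad |D_j(x+\phi)-D_j(x)|\le\gamma\int_0^{t_j}|\phi'(s)|ds
\]
for absolutely continuous $\phi$ with $\phi(0)=0$. There is a constant $c_0>0$ such that, if $\gamma\le c_0\eps$ and $h$ is small, the vector
\[
Y_j=X_{t_j}+D_j(X)+\xi_j,\qquad j=0,\dots,n,
\]
is an $\eps$-contaminated sample from a process with the same law as $X$.
\end{lm}

\begin{proof}
\emph{Step 1: decomposition of the path.} For $j\in J$, put
\[
G_j=X_{t_j}-E[X_{t_j}\mid X_{t_{j-1}},X_{t_{j+1}}],\qquad \chi_j(t)=\frac{\operatorname{Cov}(X_t,G_j)}{\operatorname{Var}G_j}.
\]
Since $X$ is Gaussian and Markov, $G_j$ is independent of the path outside $(t_{j-1},t_{j+1})$. Hence $\chi_j$ vanishes outside that interval, and the $G_j$, $j\in J$, are mutually independent. They are also independent of $X^\circ=X-\sum_{j\in J}G_j\chi_j$, being uncorrelated with it.

On $[t_{j-1},t_j]$, $\chi_j(t)$ is the coefficient of $X_{t_j}$ in $E[X_t\mid X_{t_{j-1}},X_{t_j}]$, namely
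\[
\chi_j(t)=\sinh(\vartheta(t-t_{j-1}))/\sinh(\vartheta h).
\]
Thus $\chi_j(t_j)=1=\int_0^{t_j}|\chi_j'|$. With $v_j=\operatorname{Var}(X_{t_j}\mid X_{t_{j-1}})$, we have $\operatorname{Var}G_j=(v_j^{-1}+e^{-2\vartheta h}v_{j+1}^{-1})^{-1}$. So $h^{-1}\operatorname{Var}G_j$ lies between two positive constants for small $h$.

The path on $[0,t_j]$ does not involve $G_l$ for $l>j$. Given $X^\circ$ and $(G_l)_{l<j}$, we can therefore write $D_j(X)=d_j(G_j)$. The function $d_j$ is defined almost everywhere, is bounded by $\gamma\sqrt h$, and has Lipschitz constant at most $\gamma$. We extend it to $\mathbb R$ by continuity.

\emph{Step 2: a density inequality.} Let $\varphi_j$ be the density of $G_j$. Let $q_j$ be the conditional density of
\[
O_j=Y_j-X^\circ_{t_j}=G_j+d_j(G_j)+\xi_j
\]
given $X^\circ$ and $(G_l)_{l<j}$. We claim that
\begin{equation}\label{dom}
q_j\ge(1-\eps)\varphi_j\quad\text{almost everywhere}.
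\end{equation}
To prove this, measure all variables in units of $\sqrt h$, and take $\gamma\le1/2$. The map $g\mapsto y=g+d_j(g)$ is an increasing bi-Lipschitz bijection with $|y-g|\le\gamma$. The density of $G_j+d_j(G_j)$ is $p_j(y)=\varphi_j(g)/(1+d_j'(g))$. Since $\varphi_j$ and $\varphi_j'$ have Gaussian tails,
\[
|p_j(y)-\varphi_j(y)|\le C_1\gamma/(1+y^2).
\]
The density $p_j$ gives mass bounded away from zero to $[-2,2]$. Its convolution with the Cauchy density is therefore at least $C_2/(1+y^2)$. Here $C_1$ and $C_2$ are positive constants independent of $j$, $n$ and $d_j$. It follows that
\[
q_j(y)\ge(1-\eps)\varphi_j(y)+\frac{C_2\eps-C_1\gamma}{1+y^2}.
\]
This proves (\ref{dom}) with $c_0=\min\{1,C_2/C_1\}$.

\emph{Step 3: construction of the indicators.} For $j\notin J$, put $B_j=1\{\xi_j\ne0\}$. Run through $j\in J$ in increasing order. Using fresh randomness, set $B_j=0$ with probability $(1-\eps)\varphi_j(O_j)/q_j(O_j)$, and $B_j=1$ otherwise. This is possible by (\ref{dom}). If $B_j=0$, put $\check G_j=O_j$. If $B_j=1$, draw $\check G_j$ independently from $\varphi_j$.

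Let $\mathcal G_j$ be generated by $X^\circ$, $(\xi_l)_{l\notin J}$ and $(G_l,\xi_l,B_l,\check G_l)_{l\in J,\,l<j}$. The pair $(G_j,\xi_j)$ is independent of $\mathcal G_j$, so $O_j$ has density $q_j$ given $\mathcal G_j$. For every Borel set $A$, therefore,
\[
P(B_j=0,\check G_j\in A\mid\mathcal G_j)=(1-\eps)\int_A\varphi_j,\qquad
P(B_j=1,\check G_j\in A\mid\mathcal G_j)=\eps\int_A\varphi_j.
\]
By induction, $X^\circ$, the $\check G_j$ and all the $B_j$ are mutually independent, and the $B_j$ are Bernoulli$(\eps)$. So $\check X=X^\circ+\sum_{j\in J}\check G_j\chi_j$ has the law of $X$ and is independent of the $B_j$. By construction, $Y_j=\check X_{t_j}$ whenever $B_j=0$, both for $j\in J$ and for $j\notin J$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T3}.}
(i) Put $\ell_n=1+\eps\sqrt n$ and $u_n=\min\{h^{-1},n\delta^2\}$. Since $\ell_nh\to0$ and $\ell_n\le nr_n^2$, we have $\ell_n/u_n\to0$. The choice $L_n=\lceil\sqrt{\ell_nu_n}\rceil$ satisfies {\bf C4} and gives $N\delta^2\to\infty$. The Ornstein-Uhlenbeck process satisfies {\bf C1} and {\bf C5}(b), and $\kappa>0$. Theorems \ref{T1} and \ref{T2} now apply.

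(ii) By scaling, let $\sigma_0=1$. We may assume $0<|\delta|\le1/2$. Let $X$ and $X'$ follow $H_0$ and $H_1$, respectively, and put $T=nh$. By passing to subsequences, it suffices to treat the cases $\eps\sqrt n\le1$ and $\eps\sqrt n>1$ separately.

In the first case $n\delta^2\to0$, and we leave all observations unchanged. The one-step transitions of $X$ and $X'$ are normal, with the same mean and with variance ratio $1$ or $(1+\delta)^2$. The Kullback-Leibler divergence between the two samples is thus $O(n\delta^2)$, and Pinsker's inequality gives the result.

In the second case $r_n\le2\eps^{1/2}n^{-1/4}\le2\eps$. Hence
\begin{equation}\label{small}
\delta^2\sqrt n=o(\eps),\qquad \delta=o(\eps),\qquad \delta^2T=o(\eps\sqrt n\,h)=o(1).
\end{equation}
Take $\gamma=c_0\eps$ and $R=\min\{1,\gamma\sqrt h/|\delta|\}$. By (\ref{small}),
\begin{equation}\label{cost}
\delta^2T/R^2=\max\{\delta^2T,\ n\delta^4/\gamma^2\}\longrightarrow0.
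\end{equation}
In the notation of Lemma \ref{L5}, define the path maps
\[
\Phi(x)=x+\delta\,U^3(x),\qquad \Psi(x')=x'-\delta\,U^{3/(1+\delta)}\big(x'/(1+\delta)\big).
\]
Since $3/(1+\delta)\ge2$, Lemma \ref{L5}(ii) shows that $\Phi(X)$ and $\Psi(X')$ are defined almost surely. If $x'=\Phi(x)$ and $U=U^3(x)$, then for $t\ge t_*$,
\[
(1+\delta)U_t=x_t'-x_{t_*}'-3\int_{t_*}^t\Gamma'(U_s)\,ds.
\]
By uniqueness, $U=U^{3/(1+\delta)}(x'/(1+\delta))$, and so $\Psi(\Phi(x))=x$.

Let $U=U^3(X)$ and $\bar X=\Phi(X)$. Then $\bar X=X$ up to time $t_*$, and afterwards
\[
d\bar X_t=\big[-\vartheta\bar X_t-\delta\{\vartheta X_t-\vartheta U_t+3\Gamma'(U_t)\}\big]dt+(1+\delta)\,dW_t.
\]
Since $|U|<R\le1$, it follows from (F2), Lemma \ref{L5}(ii) and (\ref{cost}) that, on $[0,T]$,
\begin{equation}\label{tv}
d_{TV}(\bar X,X')^2\lesssim\delta^2T/R^2\longrightarrow0.
\end{equation}

For two paths $x$ and $x'$, let $\Pi(x,x')\in\mathbb R^{n+1}$ have $j$th entry $x_{t_j}$ for odd $j$ and $x'_{t_j}$ for even $j$. With $\xi=(\xi_0,\dots,\xi_n)$, put
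\[
Y=\Pi(X,\Phi(X))+\xi,\qquad Y'=\Pi(\Psi(X'),X')+\xi.
\]
Apart from $\xi$, the vector $Y$ moves $X$ only at the even times $j\ge2$, and $Y'$ moves $X'$ only at the odd times. Each displacement depends only on the path up to that time, and is at most $|\delta|R\le\gamma\sqrt h$ in size. By Lemma \ref{L5}(i), it satisfies the Lipschitz condition of Lemma \ref{L6} with constant $2|\delta|$. This constant is at most $\gamma$ for large $n$, by (\ref{small}). Hence $Y$ and $Y'$ are $\eps$-contaminated samples under $H_0$ and $H_1$, respectively.

Finally, $Y=\Pi(\Psi(\bar X),\bar X)+\xi$. Thus $Y$ and $Y'$ arise from $\bar X$ and $X'$ through the same Markov kernel. By (\ref{tv}), $d_{TV}(Y,Y')\le d_{TV}(\bar X,X')\to0$. \hfill$\Box$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A. and Shephard, N. (2009). Realized kernels in practice: trades and quotes. \emph{Econometrics Journal} 12, C1--C32.

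Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. \emph{Annals of Statistics} 45, 1542--1578.

Brownlees, C.T. and Gallo, G.M. (2006). Financial econometric analysis at ultra-high frequency: data handling concerns. \emph{Computational Statistics \& Data Analysis} 51, 2232--2245.

Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics} 46, 1932--1960.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2022). Kalman filtering with adversarial corruptions. \emph{Proceedings of STOC 2022}. arXiv:2111.06395.

Christensen, K., Oomen, R. and Podolskij, M. (2010). Realised quantile-based estimation of the integrated variance. \emph{Journal of Econometrics} 159, 74--98.

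De Gregorio, A. and Iacus, S.M. (2008). Least squares volatility change point estimation for partially observed diffusion processes. \emph{Communications in Statistics: Theory and Methods} 37, 2342--2357.

Eguchi, S. and Masuda, H. (2025). Robustified Gaussian quasi-likelihood inference for volatility. arXiv:2510.02666.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics} 5, 225--242.

Huber, P.J. (1965). A robust version of the probability ratio test. \emph{Annals of Mathematical Statistics} 36, 1753--1758.

Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

Lee, S. (2011). Change point test for dispersion parameter based on discretely observed sample from SDE models. \emph{Bulletin of the Korean Mathematical Society} 48, 839--845.

Lee, S. and Song, J. (2013). Minimum density power divergence estimator for diffusion processes. \emph{Annals of the Institute of Statistical Mathematics} 65, 213--236.

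Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 49, 885--899.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

Li, M. and Yu, Y. (2021). Adversarially robust change point detection. \emph{Advances in Neural Information Processing Systems} 34. arXiv:2105.10417.

Meyn, S.P. and Tweedie, R.L. (1993). Stability of Markovian processes III: Foster-Lyapunov criteria for continuous-time processes. \emph{Advances in Applied Probability} 25, 518--548.

Mykland, P.A. and Zhang, L. (2016). Between data cleaning and inference: pre-averaging and robust estimators of the efficient price. \emph{Journal of Econometrics} 194, 242--262.

Song, J. (2020). Robust test for dispersion parameter change in discretely observed diffusion processes. \emph{Computational Statistics \& Data Analysis} 142, 106832. arXiv:1906.12208.

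Song, J. (2025). Robust tests for parameter change in conditionally heteroscedastic time series models. arXiv:2512.12946, revised September 2026.

Song, J. and Kang, J. (2021). Test for parameter change in the presence of outliers: the density power divergence based approach. \emph{Journal of Statistical Computation and Simulation} 91. arXiv:1907.00004.

Song, J. and Lee, S. (2009). Test for parameter change in discretely observed diffusion processes. \emph{Statistical Inference for Stochastic Processes} 12, 165--183.

Tonaki, Y., Kaino, Y. and Uchida, M. (2022). Adaptive tests for parameter changes in ergodic diffusion processes from discrete observations. \emph{Statistical Inference for Stochastic Processes} 25. arXiv:2004.13998.

van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhang, L., Mykland, P.A. and A\"{\i}t-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{Journal of the American Statistical Association} 100, 1394--1411.

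\endgroup
\end{document}
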